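# A restarted Riemannian conjugate subgradient method with optimal complexity and convergent iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Liang and Chen recently introduced a conjugate subgradient method for semismooth functions on Riemannian manifolds. They obtain a Clarke stationary point provided that the iterates have only one cluster point. We show that this hypothesis cannot be deleted for their method: already in the plane, every cluster point can be nonstationary. We then remove it by changing the line search and adding a restart rule. All cluster points of the resulting method are stationary. The method finds $(\delta,\varepsilon)$-Goldstein stationary points in the optimal order of $\delta^{-1}\varepsilon^{-3}$ iterations, without being given $\delta$, $\varepsilon$ or a Lipschitz constant. For tame objectives, the same run has finite length and converges to a single stationary point, at a polynomial rate in the subanalytic case. No quadratic program is solved, and the manifold need not be embedded.

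## 1 Introduction

We study the problem
$$\min_{x\in\mathcal M} f(x),\tag{1}$$
in which $f$ is a semismooth, possibly nonconvex function on a complete connected Riemannian manifold $\mathcal M$ of dimension $d$.

For $\mathcal M=\mathbb R^d$, conjugate subgradient methods go back to Wolfe [24] and Lemaréchal [17], who treated convex functions. Mifflin [19] and Kiwiel [12] developed nonconvex relatives that discard distant subgradients and have stationary cluster points. Bethke, Griewank and Walther [3] analyzed a version with a two-term recursion and no restarts.

Tang, Liang and Chen [23] carried the method of [3] to manifolds, where it extends the Riemannian Fletcher–Reeves method [21]. Their main result [23, Theorem 4.1] says that a cluster point is Clarke stationary *if it is the only one*. Without uniqueness, and for embedded submanifolds, [23, Theorem 4.2] places zero in the convex hull of the subdifferentials at all cluster points. This does not make any one of these points stationary, and no rate is given.

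Stationarity of cluster points is known for Riemannian methods that solve quadratic subproblems [8, 9, 10, 11]. Two stronger kinds of guarantee have also been studied.

The first concerns complexity. Zhang et al. [26] find a $(\delta,\varepsilon)$-Goldstein stationary point in $\mathbb R^d$ with $\tilde O(\delta^{-1}\varepsilon^{-3})$ oracle calls, and Kong and Lewis [13] study a deterministic counterpart. Kornowski [14] proved that this order is optimal for zero-respecting algorithms. On embedded submanifolds, Sahinoglu, Sun and Shahrampour [22] reach a residual $O((\delta N)^{-1/3}+\delta)$ with $N$ stochastic gradients, where the last term is caused by curvature. These algorithms are tuned to a prescribed accuracy. The Euclidean algorithm of Padmanabhan, Song and Zhang [20] needs no such tuning. Its guarantee is $\tilde O(\varepsilon^{-4})$ on the diagonal $\delta=\varepsilon$.

The second concerns convergence of the whole sequence, which is usually derived from the Kurdyka–Łojasiewicz (KL) inequality [1, 4, 15]. Xu, Li and Pong [25] treat bundle methods under weak convexity. Without weak convexity, Lai and Song [16] prove that bounded subgradient sequences with steps of order $1/k$ converge in polynomially bounded o-minimal structures; see also Chzhen and Schechtman [5].

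Our aim is to obtain all of these guarantees for one conjugate subgradient method. We keep the shortest-vector recursion of [23] and its assumptions on $f$ and on the vector transport. We prove the following.

1. Every cluster point is Clarke stationary (Theorem 4.2).
2. One run, which is not given $\delta$ or $\varepsilon$, attains the order $\delta^{-1}\varepsilon^{-3}$ without logarithmic factors (Theorem 4.1). The curvature error is $O(\delta^2)$, and it is zero for one version of the line search.
3. If $f$ is locally definable in any o-minimal structure, the iterates have finite length. Uniqueness of the cluster point thus becomes a conclusion, and we also obtain rates for the last iterate (Theorem 4.3).
4. The unmodified method of [3, 23] may have no stationary cluster point (Theorem 5.1), so some modification is necessary.

The main new device is the restart rule. The distance allowed between restarts is proportional to $\|\eta\|^{-3}$, where $\eta$ is the search direction, and the tolerance on $\|\eta\|$ decreases harmonically. The first choice serves all scales $\delta$ at once. The second gives finite length, although the radii may shrink arbitrarily slowly. Like [23, 26], and unlike the final algorithm of [20], we use directionally active subgradients.

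Section 2 collects the tools, and Section 3 describes the method. Section 4 contains its analysis. Section 5 gives the counterexample, and Section 6 concludes.

## 2 Preliminaries

We use the notation of [2, 23]. Thus $R$ is a smooth retraction, $\mathcal T_\xi:T_x\mathcal M\to T_{R_x(\xi)}\mathcal M$ is a smooth vector transport, and $\partial_cf$ is the Riemannian Clarke subdifferential. A point $x$ is *stationary* if $0\in\partial_cf(x)$. The function $f$ is *semismooth* if it is locally Lipschitz and its coordinate representations are semismooth in the sense of [18]. The following hypotheses, taken from [23], hold throughout.

**Assumption 1.** The function $f$ is semismooth, and $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded, hence compact. The transport is isometric and satisfies the locking condition
$$\mathcal T_\xi\xi=\beta_\xi\,\mathrm DR_x(\xi)[\xi],\qquad \beta_\xi=\|\xi\|/\|\mathrm DR_x(\xi)[\xi]\|,\qquad\beta_0=1.$$

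For every $y$ and $\zeta\in T_y\mathcal M$ there is a *directionally active* subgradient, that is, some $g\in\partial_cf(y)$ with $\langle g,\zeta\rangle=f'(y;\zeta)$ [23, Lemma 3.1]. The function $\phi(t)=f(R_x(t\eta))$ is semismooth, being a composition of semismooth maps [18]. In particular,
$$\phi'_+(t)=f'(R_x(t\eta);\mathrm DR_x(t\eta)[\eta]),\qquad \lim_{a\uparrow t}\phi_+'(a)=\phi'_-(t).\tag{2}$$

In the spirit of [8, 10, 11], we define the Goldstein subdifferential and its residual by
$$\partial_\delta f(x)=\operatorname{conv}\{\mathcal T_\xi^{-1}g:\ \|\xi\|\le\delta,\ g\in\partial_cf(R_x(\xi))\},\qquad \sigma_\delta(x)=\operatorname{dist}(0,\partial_\delta f(x)).$$
The residual is nonincreasing in $\delta$. We call $x$ *$(\delta,\varepsilon)$-stationary* if $\sigma_\delta(x)\le\varepsilon$. For the exponential map, parallel transport and $\delta$ below the injectivity radius, this is the notion used in [22]. For a function $F$ on $\mathbb R^d$, the usual Euclidean residual is written $\sigma^F_\delta$.

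A *chain* from $x$ is a sequence $y_0=x$, $y_{i+1}=R_{y_i}(\xi_i)$, $0\le i<n$. Its length is $\sum_i\|\xi_i\|$, and its transport is $\mathcal T_{\xi_{n-1}}\cdots\mathcal T_{\xi_0}$. This transport depends on the chain and not only on its endpoints. The first lemma controls the dependence.

**Lemma 2.1.** There are $\bar\rho>0$ and $\kappa\ge0$ such that the following hold for all $x\in\mathcal L$.

1. If $\|\xi\|\le\bar\rho$, then $\operatorname{dist}(x,R_x(\xi))\le2\|\xi\|$ and $\beta_\xi\in[1/2,2]$.
2. If a chain from $x$ has length $\ell\le\bar\rho$, endpoint $y$ and transport $P$, then there is $\xi$ with $R_x(\xi)=y$, $\|\xi\|\le2\ell$ and $\|P-\mathcal T_\xi\|\le\kappa\ell^2$.

*Proof.* The map $(x,\xi)\mapsto(x,R_x(\xi))$ is a diffeomorphism from a neighborhood of the zero section onto a neighborhood of the diagonal. Denote its inverse by $\xi(x,y)$, and put $B(x,y)=\mathcal T_{\xi(x,y)}$.

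As $\xi\to0$, both $\beta_\xi$ and $\operatorname{dist}(x,R_x(\xi))/\|\xi\|$ tend to $1$, uniformly on a compact neighborhood of $\mathcal L$. For small $\bar\rho$, they therefore lie in $[1/\sqrt2,\sqrt2]$ for all vectors considered here. This gives (1). It also gives $\operatorname{dist}(x,y_i)\le\sqrt2\ell$ and $\|\xi(x,y)\|\le2\ell$.

The smooth map $E(x,y,z)=B(y,z)B(x,y)-B(x,z)$ vanishes when $y=x$ and when $z=y$. In coordinates, integrate its mixed derivative with respect to $y-x$ and $z-y$. Using finitely many charts, we get
$$\|E(x,y,z)\|\le C\operatorname{dist}(x,y)\operatorname{dist}(y,z)$$
for $x\in\mathcal L$ and $y,z$ close to $x$. If $P_i$ is the transport of the first $i$ steps, then
$$P_{i+1}-B(x,y_{i+1})=B(y_i,y_{i+1})\big(P_i-B(x,y_i)\big)+E(x,y_i,y_{i+1}).$$
By isometry, step $i$ increases the error by at most $2C\ell\|\xi_i\|$. Hence (2) holds with $\kappa=2C$. ∎

In $\mathbb R^d$ with the standard retraction and transport, $\kappa=0$ and $\bar\rho$ is arbitrary.

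**Lemma 2.2.** Let $\Phi$ be a chart at $\bar x$, and let $F=f\circ\Phi^{-1}$. There is $A\ge1$ such that, for all $x$ near $\bar x$ and all small $\delta$,
$$\sigma^F_{A\delta}(\Phi(x))\le A\big(\sigma_\delta(x)+\delta\big).\tag{3}$$
If $\bar x$ is not stationary, then there are $\delta_1,b>0$ such that $\sigma_{\delta_1}\ge b$ near $\bar x$.

*Proof.* Let $J_y$ send $g\in T_y\mathcal M$ to the coordinates of the covector $\langle g,\cdot\rangle$. Then $J_y\partial_cf(y)=\partial_cF(\Phi(y))$. For $y=R_x(\xi)$, smoothness gives, locally uniformly,
$$\|\Phi(y)-\Phi(x)\|=O(\|\xi\|),\qquad\|J_x\mathcal T_\xi^{-1}-J_y\|=O(\|\xi\|).$$
Subgradients are locally bounded, so applying $J_x$ to the elements of $\partial_\delta f(x)$ yields (3).

Now let $\operatorname{dist}(0,\partial_cF(\Phi(\bar x)))=2b'>0$. By upper semicontinuity, all subgradients of $F$ at nearby points lie in the $b'$-neighborhood of $\partial_cF(\Phi(\bar x))$, which is convex. The left side of (3) is therefore at least $b'$ for $x$ near $\bar x$ and small $\delta$. This proves the last claim. ∎

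We call $f$ *tame* if, near each point and in some chart, it agrees with a Lipschitz function on $\mathbb R^d$ that is definable in an o-minimal expansion of the real field. If these functions can be taken globally subanalytic, we call $f$ *subanalytic*. All three test problems of [23] are subanalytic. No definability is required of the metric, of $R$ or of $\mathcal T$.

We use the following standard facts.

* Definable families of nonempty sets have definable selections [7].
* A definable function on $(0,r_0)$ is $C^1$ and monotone near $0$. If it is positive and globally subanalytic, it is asymptotic to $ar^\nu$ for some $a>0$ and rational $\nu$ [7].
* If $F$ is Lipschitz and definable, then $\partial_cF$ has a definable graph. Along any $C^1$ curve $y$, for almost every $r$, we have $(F\circ y)'(r)=\langle g,y'(r)\rangle$ for all $g\in\partial_cF(y(r))$ [4], [6, Theorem 5.8].

## 3 Restarted Riemannian conjugate subgradient method

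### 3.1 Search direction

The iterates satisfy $x_{k+1}=R_{x_k}(t_k\eta_k)$. Given a vector $\tilde g_{k+1}\in T_{x_{k+1}}\mathcal M$ from the line search, we set
$$\eta_{k+1}=\text{the shortest vector in }\operatorname{conv}\{-\tilde g_{k+1},\ \mathcal T_{t_k\eta_k}\eta_k\}.\tag{4}$$
This projection onto a segment has a closed form, and $\|\eta_{k+1}\|\le\|\eta_k\|$. It is the update of [23], except that we do not require the two vectors to be orthogonal.

### 3.2 Line search

The line search has a deterministic mode D and a randomized mode R. Mode D is a bisection of the type used by Wolfe [24] and Mifflin [19]. Mode R combines $m\ge0$ bisections with the sampling idea of [26]. Scaling subgradients by $\beta^{-1}$ follows [10].

**Line Search.** The input is $x\in\mathcal L$, $\eta\neq0$ and $\bar t>0$ with $\bar t\|\eta\|\le\bar\rho$. Put
$$\phi(t)=f(R_x(t\eta)),\qquad\psi(t)=\phi(t)-\phi(0)+\tfrac14t\|\eta\|^2.$$

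1. If $\psi(\bar t)\le0$, return the *full step* $t=\bar t$.
2. Set $[a,b]=[0,\bar t]$. A *bisection* replaces $a$ by the midpoint if $\psi\le0$ there, and replaces $b$ by the midpoint otherwise.
   * Mode D: bisect until $\phi'_+(a)\ge-\frac12\|\eta\|^2$. Set $t=s=a$.
   * Mode R: bisect $m$ times. Set $t=a$, and draw $s$ uniformly from $[a,b]$.
3. Take $g\in\partial_cf(R_x(s\eta))$ active in the direction $\mathrm DR_x(s\eta)[\eta]$. Return $t$ and
$$\tilde g=\gamma\,\mathcal T_{t\eta}\mathcal T_{s\eta}^{-1}g,\qquad\gamma=\beta_{s\eta}^{-1}\in[1/2,2].\tag{5}$$

Put $\omega=0$ in mode D and $\omega=2^{-m}$ in mode R. In mode R, subgradients are assumed to be selected measurably.

**Lemma 3.1.** The line search terminates, and
$$f(R_x(t\eta))\le f(x)-\tfrac14t\|\eta\|^2.\tag{6}$$
If the step is not full, then $0\le t<\bar t$, $\ t\le s\le\min\{\bar t,\ t+\omega\bar t\}$, and
$$\langle\tilde g,\mathcal T_{t\eta}\eta\rangle\ge-\tfrac12\|\eta\|^2.\tag{7}$$
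In mode R, (7) holds in expectation over $s$.

*Proof.* Bisection preserves $\psi(a)\le0<\psi(b)$. This gives (6), and the bounds on $t$ and $s$ follow from the construction. By (2), isometry and the locking condition, $\langle\tilde g,\mathcal T_{t\eta}\eta\rangle=\phi'_+(s)$. In mode D, (7) is thus the stopping test. In mode R,
$$\mathbb E\,\phi'_+(s)=\frac{\phi(b)-\phi(a)}{b-a}>-\tfrac14\|\eta\|^2.$$

Suppose that mode D never stops. The intervals $[a_i,b_i]$ then shrink to a point $t^*$ with $\psi(t^*)=0$, and $\psi'_+(a_i)<-\frac14\|\eta\|^2$ for all $i$. Since $\psi(b_i)>0$, we have $b_i>t^*$ and $\psi'_+(t^*)\ge0$. Hence $a_i<t^*$ for all $i$. From $\psi(a_i)\le0$ we now get $\psi'_-(t^*)\ge0$, whereas (2) gives $\psi'_-(t^*)\le-\frac14\|\eta\|^2$. This is a contradiction. ∎

**Remark 3.1.** The analysis of mode D uses only Lemma 3.1 and the form (5), with an arbitrary subgradient $g$ and an arbitrary $\gamma\in[1/2,2]$. One may therefore use the exact step and the orthogonal subgradient of [23] whenever that step lies in $[0,\bar t)$ and satisfies (6).

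### 3.3 Algorithm description

Choose $\tau>0$ and positive radii with
$$\bar\rho\ge\rho_1\ge\rho_2\ge\cdots,\qquad p\rho_p\ \text{nondecreasing}.$$
Examples are $\rho_p=\rho_1$ and $\rho_p=\rho_1/(1+\ln p)$. The bound $\rho_1\le\bar\rho$ takes the place of the injectivity radius restriction in [23]. Define
$$\tau_p=\tau/p,\qquad\lambda_p=\rho_p\tau_p^3.$$
In mode R, also choose bisection counts $m_p\ge0$. In either mode, $\omega_p$ denotes the corresponding value of $\omega$.

To *restart at $x_k$* means to choose $g_k\in\partial_cf(x_k)$ and set $\eta_k=-g_k$ and $\ell_k=0$. The iterations from one restart up to the next form a *cycle*. The point at which a cycle begins is its *anchor*.

**Algorithm 1.** Set $p=1$ and restart at $x_1$. For $k=1,2,\dots$, do the following.

1. If $\|\eta_k\|\le\tau_p$, perform a *closing iteration*. Output the current anchor as $z_p$, set $t_k=0$ and $x_{k+1}=x_k$, increase $p$ by one, and restart at $x_{k+1}$.
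2. Otherwise, put
$$D_k=\frac{\lambda_p}{\|\eta_k\|^3},\qquad\bar t_k=\frac{D_k-\ell_k}{\|\eta_k\|}.$$
Run the line search on $(x_k,\eta_k,\bar t_k)$, and set $x_{k+1}=R_{x_k}(t_k\eta_k)$.
   * *Full iteration.* If $t_k=\bar t_k$, restart at $x_{k+1}$.
   * *Inner iteration.* Otherwise, compute $\eta_{k+1}$ by (4) and set $\ell_{k+1}=\ell_k+t_k\|\eta_k\|$.

The iterations that begin with a given value of $p$ form *stage $p$*. Within a cycle $D_k$ is nondecreasing, so $\ell_k<D_k<\rho_p$ at every line search. By (6), the values $f(x_k)$ are nonincreasing. The algorithm is therefore well defined, and its iterates stay in $\mathcal L$. We let it run forever, even if it reaches a stationary point.

## 4 Convergence analysis

Put $\Delta=f(x_1)-\min f$. Let $L\ge\tau$ bound the norms of all subgradients at the points $R_x(\xi)$ with $x\in\mathcal L$ and $\|\xi\|\le\rho_1$. The algorithm uses neither constant. Let $\Delta_p$ be the decrease of $f$ during stage $p$. Let $N_p$ be the index of the closing iteration of that stage, with $N_p=\infty$ if there is none.

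We first show that short directions certify approximate stationarity of the anchor.

**Lemma 4.1.** Let $k$ belong to a cycle of stage $p$ with anchor $z=x_j$, where $j$ is the first index of the cycle. Put $\hat\ell_j=0$ and, for $k>j$,
$$\hat\ell_k=\max_{j\le i<k}(\ell_i+s_i\|\eta_i\|).$$
Then $\hat\ell_k\le\ell_k+\omega_p\rho_1$, and $\hat\ell_k\le D_{k-1}<\rho_p$ if $k>j$. Moreover,
$$\sigma_\delta(z)\le2\|\eta_k\|+\tfrac14\kappa L\delta^2\qquad\text{for all }\delta\ge2\hat\ell_k.\tag{8}$$
In mode R with $m_p=0$, (8) holds with $\kappa=0$.

*Proof.* The bounds on $\hat\ell_k$ follow from Lemma 3.1. Let $P_i$ be the transport along $x_j,\dots,x_i$, and let $g_{i+1}$ be the subgradient used in (5) at iteration $i$. By (4) and induction, $-P_k^{-1}\eta_k$ is a convex combination of $g_j$ and the vectors
$$P_{i+1}^{-1}\tilde g_{i+1}=\gamma_iQ_i^{-1}g_{i+1},\qquad Q_i=\mathcal T_{s_i\eta_i}P_i,\quad j\le i<k.$$
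Since $\gamma_i\ge1/2$, renormalizing the weights gives a convex combination of $g_j$ and the $Q_i^{-1}g_{i+1}$ whose norm is at most $2\|\eta_k\|$.

Each $Q_i$ is the transport of a chain from $z$ of length at most $\hat\ell_k$. By Lemma 2.1, there is $\xi_i$ with $\|\xi_i\|\le\delta$, $g_{i+1}\in\partial_cf(R_z(\xi_i))$ and
$$\|Q_i^{-1}-\mathcal T_{\xi_i}^{-1}\|=\|Q_i-\mathcal T_{\xi_i}\|\le\kappa\delta^2/4.$$
The equality holds because both maps are isometries. Replacing $Q_i$ by $\mathcal T_{\xi_i}$ proves (8).

If $m_p=0$, every inner iteration has $t_i=0$. Then $Q_i=\mathcal T_{s_i\eta_i}$, and no replacement is needed. ∎

The exponent $3$ in $D_k$ makes the decrease of $f$ per iteration independent of the moment at which a cycle is cut off. This is the idea of the next lemma. Its one-step estimate is classical [24, 26].

**Lemma 4.2.** Put $B_p=72L^2(2\Delta+\tau\rho_p)/\lambda_p$. In mode D,
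$$N_p\le36L^2\sum_{q\le p}\Big(\frac{4\Delta_q}{\lambda_q}+\frac2{\tau_q^2}\Big)\le B_p.\tag{9}$$
In mode R, $\mathbb EN_p\le B_p$ and $\mathbb P(N_p>2B_p)\le e^{-p/15}$.

*Proof.* Define $Y_k=(\|\eta_k\|^2-\|\eta_{k+1}\|^2)/\|\eta_k\|^4$ for inner iterations, and $Y_k=L^{-2}$ for all others.

*Upper bound.* For an inner iteration of stage $p$, we have $0\le Y_k\le\tau_p^{-2}$. If $\eta_{k+1}\ne0$, then also $Y_k\le\|\eta_{k+1}\|^{-2}-\|\eta_k\|^{-2}$. Hence, if a cycle begins at $j$ and contains an index $e$ with $\eta_e\ne0$,
$$\sum_{k=j}^{e-1}Y_k\le\|\eta_e\|^{-2}-L^{-2}.\tag{10}$$

Consider any finite initial part of a cycle of stage $p$. Applying (10) at its last inner iteration shows that its $Y_k$ sum to at most $2\tau_p^{-2}$. If it has no inner iteration, the same bound follows from $L\ge\tau_p$.

Next consider a cycle that ends with a full iteration $e$. By (10), its $Y_k$ sum to at most $\|\eta_e\|^{-2}$. Its steps have total length $D_e$, so by (6) it decreases $f$ by at least
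$$\tfrac14\|\eta_e\|D_e=\tfrac14\lambda_p\|\eta_e\|^{-2}.$$

Every cycle of a stage, except the last, ends with a full iteration. Consequently, whether or not $N_p$ is finite,
$$36L^2\sum_{k\le N_p}Y_k\le36L^2\sum_{q\le p}\Big(\frac{4\Delta_q}{\lambda_q}+\frac2{\tau_q^2}\Big)\le36L^2\Big(\frac{4\Delta}{\lambda_p}+\frac{2p}{\tau_p^2}\Big)=B_p.\tag{11}$$

*Lower bound.* For an inner iteration, put $u=\mathcal T_{t_k\eta_k}\eta_k$ and $\nu_k=\langle\tilde g_{k+1},u\rangle/\|u\|^2$. Since $\|u\|\le L$ and $\|\tilde g_{k+1}\|\le2L$, every $\alpha\in[0,1]$ satisfies
$$\|\eta_{k+1}\|^2\le\|u-\alpha(u+\tilde g_{k+1})\|^2\le\|u\|^2-2\alpha(1+\nu_k)\|u\|^2+9L^2\alpha^2.$$
The choice $\alpha=\|u\|^2/(18L^2)$ gives $36L^2Y_k\ge3+4\nu_k$. In mode D, (7) yields $36L^2Y_k\ge1$ for every $k$. Together with (11), this proves (9).

In mode R, let $\mathbb E_k$ denote expectation given the history before iteration $k$. This history determines the type of the iteration and whether $k\le N_p$. Put $M_k=4(\nu_k-\mathbb E_k\nu_k)$ for inner iterations $k\le N_p$, and $M_k=0$ otherwise. These are martingale differences with $|M_k|\le16L/\tau_p$. By (7) and (11),
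$$\min\{n,N_p\}+\sum_{k\le n}M_k\le B_p\qquad\text{for all }n.$$
Taking expectations and letting $n\to\infty$ gives $\mathbb EN_p\le B_p$.

Finally, let $n=\lceil2B_p\rceil$, so that $n\ge144L^2p/\tau_p^2$. The event $N_p\ge n$ forces $\sum_{k\le n}M_k\le-n/2$. By the Azuma–Hoeffding inequality, its probability is at most $\exp(-n\tau_p^2/(2048L^2))\le e^{-p/15}$. ∎

In particular, every stage ends. In mode R this holds almost surely, and the statements below refer to that event.

**Theorem 4.1.** Under Assumption 1, the following hold for Algorithm 1.

1. The output $z_p$ satisfies
$$\sigma_\delta(z_p)\le\varepsilon+\tfrac14\kappa L\delta^2\tag{12}$$
simultaneously for all pairs $(\delta,\varepsilon)$ with $\varepsilon\ge2\tau_p$ and $\delta\varepsilon^3\ge16\lambda_p$. In mode R with $m_p=0$, the term containing $\kappa$ is absent.
2. Let $\delta>0$, $0<\varepsilon\le\tau$ and $q=\lceil2\tau/\varepsilon\rceil$. Let $p$ be the first stage for which $(\delta,\varepsilon)$ meets the two conditions in part 1. Then, with an absolute constant $C$,
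$$N_p\le C\,\frac{(\Delta+\tau\rho_1)L^2}{\min\{\delta,\rho_q\}\,\varepsilon^3}.\tag{13}$$
In mode R, (13) holds in expectation, and also with probability at least $1-e^{-\tau/(8\varepsilon)}$.

*Proof.* (1) Let $k$ be the first index in the last cycle of stage $p$ with $\|\eta_k\|\le\varepsilon/2$. It exists because $\tau_p\le\varepsilon/2$. If $k$ begins the cycle, then $\hat\ell_k=0$. Otherwise,
$$\hat\ell_k\le D_{k-1}\le8\lambda_p/\varepsilon^3\le\delta/2.$$
In both cases (8) gives (12).

(2) We have $p\ge q$ and $q\le3\tau/\varepsilon$. If $p=q$, then $\lambda_p\ge\rho_q\varepsilon^3/27$. If $p>q$, then $\lambda_{p-1}>\delta\varepsilon^3/16$ by minimality. Since $p\rho_p$ is nondecreasing, $\lambda_p\ge\lambda_{p-1}/16>\delta\varepsilon^3/256$. Now apply Lemma 4.2, and note that $p/15\ge\tau/(8\varepsilon)$. ∎

**Remark 4.1.** With constant radii, (13) has order $\delta^{-1}\varepsilon^{-3}$ for all $\delta\le\rho_1$. With $\rho_p=\rho_1/(1+\ln p)$, it has this order for all $\delta\le\rho_1/(1+\ln q)$. The curvature term in (12) is $O(\varepsilon)$ whenever $\delta=O(\sqrt\varepsilon)$.

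An iteration in mode R uses one subgradient and at most $m_p+1$ new function values. For $m_p=0$, (13) therefore bounds the total number of oracle calls. In $\mathbb R^d$ the proof needs only finite $L$ and $\Delta$. For $\delta\le\rho_q$ and $\tau\rho_1=O(\Delta)$, the bound then matches the lower bound $\Omega(\Delta L^2\delta^{-1}\varepsilon^{-3})$ of [14, Theorem 3.1], which applies to zero-respecting algorithms and sufficiently small $\varepsilon$. In mode D, (13) counts line searches. Each is finite, but we do not bound its length.

The next theorem replaces both convergence theorems of [23].

**Theorem 4.2.** Under Assumption 1, every cluster point of $\{z_p\}$ is stationary. If $\rho_p\to0$, then every cluster point of $\{x_k\}$ is stationary.

*Proof.* Fix $\delta_1>0$. For $0<\delta\le\delta_1$, (12) gives $\limsup_p\sigma_{\delta_1}(z_p)\le\kappa L\delta^2/4$. Hence $\sigma_{\delta_1}(z_p)\to0$, and Lemma 2.2 proves the first claim.

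Now let $\rho_p\to0$, and suppose that $\bar x$ is a nonstationary cluster point of $\{x_k\}$. By Lemma 2.2, there are $a,b,\delta_1>0$ with $\sigma_{\delta_1}\ge b$ on the ball $B(\bar x,2a)$.

Let $x_k\in B(\bar x,a)$ belong to a sufficiently late stage $p$. Its anchor $z$ satisfies $\operatorname{dist}(z,x_k)\le2\rho_p<a$. Applying (8) with $\delta=2\rho_p\le\delta_1$ gives
$$b\le2\|\eta_k\|+\kappa L\rho_p^2.$$
Thus $\|\eta_k\|\ge b/3>\tau_p$, and iteration $k$ is not closing.

There are infinitely many closing iterations, so the sequence travels infinitely often from $B(\bar x,a/2)$ to the complement of $B(\bar x,a)$. Up to its first exit, each such passage has $\sum t_k\|\eta_k\|\ge a/4$, by Lemma 2.1. By (6), each late passage decreases $f$ by at least $ab/48$. This is impossible, since $f$ is bounded below. ∎

To prove convergence of the iterates, we need a lower bound on convex combinations of subgradients taken at different points. The KL inequality of [4] concerns subgradients at one point. The next lemma extends it to a radius proportional to the gap in function values. The idea of selecting a definable curve of worst points comes from proofs of the KL inequality [15].

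**Lemma 4.3.** Let $f$ be tame and $v\in\mathbb R$. There are $c,r_0>0$ and a positive, nonincreasing, integrable function $\chi$ on $(0,r_0)$ such that
$$\sigma_{cr}(x)\ge1/\chi(r)\qquad\text{whenever }x\in\mathcal L\text{ and }r=f(x)-v\in(0,r_0).\tag{14}$$
If $f$ is subanalytic, one can take $\chi(r)=Cr^{-\theta}$ with $\theta\in(0,1)$.

*Proof.* We first prove the Euclidean analogue for a definable $\Lambda$-Lipschitz function $F$, with a closed ball $K$ in place of $\mathcal L$ and with $c_0=1/(4\Lambda)$. By o-minimality, $K\cap F^{-1}(v+r)$ is either empty for all small $r>0$ or nonempty for all small $r>0$. Only the second case needs a proof.

Let $m(r)$ be the minimum of $\|\sum_{i=0}^d\mu_ig_i\|$ over all convex weights $\mu_i$ and all $x,u_i,g_i$ with
$$x\in K,\qquad F(x)=v+r,\qquad\|u_i\|\le c_0r,\qquad g_i\in\partial_cF(x+u_i).$$
The minimum exists by compactness. By Carathéodory's theorem, it is the least value of $\sigma^F_{c_0r}$ on $K\cap F^{-1}(v+r)$. Select minimizers definably as functions of $r$, and put
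$$e_i(r)=F(x(r)+u_i(r))-v-r,\qquad\text{so that }|e_i(r)|\le r/4.$$
All these functions are $C^1$ for small $r$.

By monotonicity, $e_i'$ and each coordinate of $u_i'$ have limits in $[-\infty,\infty]$ as $r\downarrow0$. By l'Hôpital's rule, these equal the corresponding limits of $e_i/r$ and $u_i/r$. Hence $|e_i'|+\Lambda\|u_i'\|$ has a limit of at most $1/2$, and it is at most $2/3$ for small $r$.

The chain rule gives $1+e_i'=\langle g_i,x'+u_i'\rangle$ almost everywhere, and therefore everywhere by continuity. Thus $\langle g_i,x'\rangle\ge1/3$ for every $i$. Averaging with the weights $\mu_i$, we obtain
$$m(r)\,\|x'(r)\|\ge1/3.$$

The coordinates of $x(r)$ are bounded and monotone near $0$, so $\|x'\|$ is integrable there. It is also monotone near $0$. Let $\chi_0=3\|x'\|$ if this function is nonincreasing, and let $\chi_0$ be a constant upper bound for it otherwise. Then $m\ge1/\chi_0$. In the globally subanalytic case, integrability implies $\chi_0(r)\le Cr^{-\theta}$ for some $\theta\in(0,1)$.

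We return to $\mathcal M$. Near any point of $\mathcal L$, inequality (3) with $c=c_0/A$ gives
$$1/\chi_0(r)\le A(\sigma_{cr}(x)+cr).$$
Since $r\chi_0(r)\le\int_0^r\chi_0\to0$, this yields $\sigma_{cr}(x)\ge1/(2A\chi_0(r))$ for small $r$. Cover $\mathcal L$ by finitely many such neighborhoods. Take the smallest $c$ and $r_0$, and let $\chi$ be the sum of the functions $2A\chi_0$. ∎

Lemma 4.3 does not apply to every step, because the radii $D_k$ may be far larger than the gap. We apply it only to the beginning of the last cycle of each stage. The harmonic tolerances make this sufficient.

**Theorem 4.3.** Let Assumption 1 hold, and let $f$ be tame. Suppose that $\sum_p\omega_p<\infty$, as is the case in mode D, and in mode R with $m_p=\lceil2\log_2p\rceil$. Then
$$\sum_k\operatorname{dist}(x_k,x_{k+1})<\infty,$$
and $\{x_k\}$ converges to a stationary point $x_*$.

In mode D, moreover, $f(x_k)-f(x_*)=o(k^{-1/3})$. If in addition $f$ is subanalytic, and $\theta$ is the exponent of Lemma 4.3 at $v=f(x_*)$, then
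$$f(x_k)-f(x_*)=O\big(k^{-\frac1{3\theta}}\big),\qquad\operatorname{dist}(x_k,x_*)=O\big(k^{-\frac{1-\theta}{3\theta}}\big).$$

*Proof.* Let $v=\lim f(x_k)$ and $r_p=f(z_p)-v$, so that $r_p\downarrow0$. If some $r_p=0$, then (6) shows that the iterates are eventually constant, and Theorem 4.2 finishes the proof. Assume therefore that all $r_p>0$, and take $c,r_0,\chi$ from Lemma 4.3.

*Step 1: three alternatives.* We claim that every large $p$ satisfies at least one of
$$\text{(i) }\ cr_p\le4\rho_1\omega_p,\qquad\text{(ii) }\ p\le3\tau\chi(r_p),\qquad\text{(iii) }\ r_p-r_{p+1}\ge\frac{cr_p}{48\chi(r_p)}.$$

Suppose that (i) fails. Let $k$ be an index in the last cycle of stage $p$ with $\ell_k\le cr_p/4$. Then $2\hat\ell_k\le cr_p$, so (8) and (14) give
$$1/\chi(r_p)\le2\|\eta_k\|+\tfrac14\kappa Lc^2r_p^2.$$
Since $r^2\chi(r)\to0$, it follows for large $p$ that
$$\|\eta_k\|\ge\frac1{3\chi(r_p)}.\tag{15}$$

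If the closing iteration has $\ell_k\le cr_p/4$, then (15) and $\|\eta_k\|\le\tau/p$ give (ii). Otherwise, let $e$ be the first index of the cycle with $\ell_e>cr_p/4$. All earlier indices of the cycle satisfy (15). By (6),
$$f(z_p)-f(x_e)\ge\frac{\ell_e}{12\chi(r_p)}\ge\frac{cr_p}{48\chi(r_p)}.$$
Since $f(z_{p+1})\le f(x_e)$, this gives (iii).

*Step 2: $\sum_pr_p<\infty$.* The sum over the indices of type (i) is finite by hypothesis. If $p$ is of type (ii) and $r<r_p$, then $p\le3\tau\chi(r)$. Hence
$$\sum_{p\text{ of type (ii)}}r_p=\int_0^{r_0}\#\{p\text{ of type (ii)}:r_p>r\}\,dr\le3\tau\int_0^{r_0}\chi<\infty.$$
For $p$ of type (iii),
$$r_p\le\frac{48}c\,\chi(r_p)(r_p-r_{p+1})\le\frac{48}c\int_{r_{p+1}}^{r_p}\chi,$$
and these integrals have a finite sum.

*Step 3: finite length.* Every nonzero step between $z_q$ and $z_{q+1}$ has $\|\eta_k\|>\tau/(q+1)$. By (6) and Lemma 2.1, the length of the sequence from $z_p$ onward is at most
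$$\frac8\tau\sum_{q\ge p}(q+1)(r_q-r_{q+1})=\frac8\tau\Big((p+1)r_p+\sum_{q>p}r_q\Big)<\infty.\tag{16}$$
So $\{x_k\}$ converges. Its limit is also the limit of $\{z_p\}$, and is stationary by Theorem 4.2.

*Step 4: rates in mode D.* We have $\sum_{j\ge q}\Delta_j\le r_{q-1}$ for $q\ge2$. Step 2 therefore gives $\sum_qq\Delta_q<\infty$. Also, $\rho_q\ge\rho_1/q$ implies $1/\lambda_q=O(q^4)$. By (9), $N_p=O(p^3)$.

Given $k$, let $p$ be the largest index with $N_p<k$. Then $k\le N_{p+1}=O(p^3)$ and $f(x_k)-v\le r_p$. A monotone summable sequence satisfies $r_p=o(1/p)$. This proves the rate $o(k^{-1/3})$.

Finally, let $\chi(r)=Cr^{-\theta}$ and put $w_p=r_p^{-\theta}$. Alternative (i) cannot occur in mode D. Alternative (ii) gives $w_p\ge bp$ for a constant $b>0$. By convexity of $r^{-\theta}$, alternative (iii) gives
$$w_{p+1}-w_p\ge\theta r_p^{-1-\theta}(r_p-r_{p+1})\ge b,$$
after decreasing $b$ if necessary. Since $w_p$ is nondecreasing, induction gives $w_p\ge b'p$ for some $b'\in(0,b/2]$ and all large $p$. Thus $r_p=O(p^{-1/\theta})$, and (16) is $O(p^{1-1/\theta})$. Together with $k=O(p^3)$, these estimates give the last two rates. ∎

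**Remark 4.2.** With $\rho_p=\rho_1/(1+\ln p)$, Theorems 4.1–4.3 all apply to the same run. The algorithm does not need to know whether $f$ is tame.

## 5 A counterexample for the unmodified method

In $\mathbb R^2$, with exact line searches, the method of [3, 23] starts from $\eta_1=-g_1$ with $g_1\in\partial_cf(x_1)$. For $\phi_k(t)=f(x_k+t\eta_k)$, it chooses $t_k$ with
$$(\phi_k)'_-(t_k)\le0\le(\phi_k)'_+(t_k),\tag{17}$$
and it takes $t_k=0$ whenever zero qualifies. It then selects $\tilde g_{k+1}\in\partial_cf(x_{k+1})$ orthogonal to $\eta_k$ and applies (4). By orthogonality, the vectors $v_k=\eta_k/\|\eta_k\|^2$ satisfy
$$v_{k+1}=v_k-\tilde g_{k+1}/\|\tilde g_{k+1}\|^2.\tag{18}$$

**Theorem 5.1.** There is a coercive function $f$ on $\mathbb R^2$ that is the maximum of four $C^1$ functions and whose only stationary point is its minimizer, with the following property. For suitable $x_1$ and $g_1$, the method above has exactly four cluster points, and $\operatorname{dist}(0,\partial_cf)=1/\sqrt2$ at each of them.

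Such a function is semismooth [18], so Assumption 1 holds.

*Proof.* We take $f(x)=h(\|x\|_\infty)$, where $h\in C^1(\mathbb R)$ with $h'>0$ is constructed below. At a corner $(r,r)$ with $r>0$,
$$\partial_cf(r,r)=h'(r)\operatorname{conv}\{(1,0),(0,1)\}.$$

*Step 1: moving between corners.* Suppose that $x_k=(r,r)$ and that $\eta_k$ is a positive multiple of $-(1,\mu)$, where $0<\mu<1$. Along this line, $\|\cdot\|_\infty$ is convex and piecewise linear, with no flat piece. Hence (17) holds only at its minimizer,
$$x_{k+1}=(-r',r'),\qquad r'=r\,\frac{1-\mu}{1+\mu}.$$
Both $f$ and the method are invariant under the rotation $(y_1,y_2)\mapsto(y_2,-y_1)$. After this rotation, the new point is $(r',r')$, and $\eta_k$ is a positive multiple of $(-\mu,1)$.

*Step 2: turning at a corner.* Put $a=h'(r')$ and $b(\vartheta)=|\cos\vartheta|+|\sin\vartheta|$. Write the current vector in (18) as $w_j(-\sin\vartheta_j,\cos\vartheta_j)$, starting from $\vartheta_0=\arctan\mu$. If $\vartheta_j\le\pi/2$, the only orthogonal subgradient is $a(\cos\vartheta_j,\sin\vartheta_j)/b(\vartheta_j)$. So (18) becomes
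$$w_{j+1}^2=w_j^2+\frac{b(\vartheta_j)^2}{a^2},\qquad\vartheta_{j+1}=\vartheta_j+\arctan\frac{b(\vartheta_j)}{aw_j}.\tag{19}$$
While the angle is at most $\pi/2$, zero satisfies (17), and the iterate stays at the corner. If the first larger angle is $\pi/2+\arctan\mu'$ with $0<\mu'<1$, we are back in Step 1 with $(r',\mu')$ in place of $(r,\mu)$.

*Step 3: tuning the exit angle.* We claim that there are absolute constants $A$ and $W$ with the following property. Given $w_0\ge W$ and $\vartheta_0\in[0,\pi/4]$, every sufficiently small $\mu'>0$ arises in Step 2 for some $a\in[1,1+A/w_0]$.

Continue (19) formally for all $j$, and put $H(\vartheta)=\int_{\vartheta_0}^\vartheta1/b$. Since $1\le b\le\sqrt2$, the number $I=H(\pi/2)$ lies in $[1/2,\pi/2]$. For $a\in[1,2]$ and $j\le4w_0$, we have $w_0\le w_j\le w_0+4$. As $1/b$ is Lipschitz,
$$H(\vartheta_{j+1})-H(\vartheta_j)=\frac1{aw_0}+O(w_0^{-2}),\qquad\text{so}\qquad H(\vartheta_j)=\frac j{aw_0}+O(w_0^{-1}),$$
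with absolute implied constants. Since $aI\le\pi<4$, for large $w_0$ the index $n(a)=\min\{j:\vartheta_j>\pi/2\}$ is at most $4w_0$ and satisfies
$$|n(a)-aw_0I|\le C$$
for an absolute constant $C$.

Take $A=4C+2$, and take $W\ge A$ large. Then $n(1+A/w_0)>n(1)$. Put $n=n(1)$. The angle $\vartheta_n$ depends continuously on $a$. It exceeds $\pi/2$ at $a=1$, and it is at most $\pi/2$ at $a=1+A/w_0$. Hence, for every small $\mu'>0$, some intermediate $a$ gives $\vartheta_n=\pi/2+\arctan\mu'$. If also $\mu'<1/(2w_0+8)$, then (19) gives $\vartheta_{n-1}<\pi/2$. This proves the claim.

*Step 4: construction of $h$.* Let $r_0=1$, $\mu_0=1/2$ and $a_0=1/W$. Start from
$$x_1=(1,1),\qquad g_1=a_0(1,\mu_0)/(1+\mu_0),$$
so that $\|v_1\|\ge W$. For $i\ge1$, put $r_i=r_{i-1}(1-\mu_{i-1})/(1+\mu_{i-1})$. At the $i$th new corner, use Step 3 to choose a slope $a_i$ that produces an exit parameter $\mu_i\in(0,2^{-i-1}]$.

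Each application of (19) increases $w^2$ by at least $1/4$, so $a_i\to1$. Since $\sum\mu_i<\infty$, the levels $r_i$ decrease strictly to some $r_\infty>0$.

Define $h'(r_i)=a_i$, and let $h'$ be affine between consecutive levels. Put $h'=1$ on $(-\infty,r_\infty]$, $h'=a_0$ on $[1,\infty)$, and $h(0)=0$. Then $h'$ is continuous and positive. The function
$$f(y)=\max\{h(y_1),h(-y_1),h(y_2),h(-y_2)\}$$
is coercive, and it is stationary only at the origin.

Steps 1 and 2 depend on $h$ only through the slopes $a_i$. The method therefore follows the constructed orbit, which visits the four corner rays cyclically. Its cluster points are $(\pm r_\infty,\pm r_\infty)$. At each of them, $\operatorname{dist}(0,\partial_cf)=h'(r_\infty)/\sqrt2=1/\sqrt2$. ∎

In this example the convex hull of the four subdifferentials contains zero, in agreement with [23, Theorem 4.2].

## 6 Conclusions

The hypothesis of a unique cluster point cannot be dropped from the convergence theorem of [23] for the original method. It becomes unnecessary once a sufficient decrease test and a restart rule are added. The modified method keeps the two-term recursion and the monotone function values. It has stationary cluster points, attains the optimal order of Goldstein complexity without knowing the target accuracy, and has finite length on tame problems. We have not bounded the cost of the deterministic line search, and we do not know whether the rates in Theorem 4.3 are sharp. The practical behavior of the restart rule remains to be tested.

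## References

1. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005).
2. P.-A. Absil, R. Mahony, R. Sepulchre. *Optimization Algorithms on Matrix Manifolds.* Princeton University Press, 2008.
3. F. Bethke, A. Griewank, A. Walther. A semismooth conjugate gradients method – theoretical analysis. *Optim. Methods Softw.* 39 (2024).
4. J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18 (2007).
5. E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
6. D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20 (2020).
7. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).
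8. P. Grohs, S. Hosseini. ε-subgradient algorithms for locally Lipschitz functions on Riemannian manifolds. *Adv. Comput. Math.* 42 (2016).
9. N. Hoseini Monjezi, S. Nobakhtian, M. R. Pouryayevali. A proximal bundle algorithm for nonsmooth optimization on Riemannian manifolds. *IMA J. Numer. Anal.* 43 (2023).
10. S. Hosseini, W. Huang, R. Yousefpour. Line search algorithms for locally Lipschitz functions on Riemannian manifolds. *SIAM J. Optim.* 28 (2018).
11. S. Hosseini, A. Uschmajew. A Riemannian gradient sampling algorithm for nonsmooth optimization on manifolds. *SIAM J. Optim.* 27 (2017).
12. K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization.* Springer, 1985.
13. S. Kong, A. S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. *Math. Oper. Res.* 49 (2024).
14. G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
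15. K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48 (1998).
16. L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.
17. C. Lemaréchal. An extension of Davidon methods to non differentiable problems. *Math. Program. Stud.* 3 (1975).
18. R. Mifflin. Semismooth and semiconvex functions in constrained optimization. *SIAM J. Control Optim.* 15 (1977).
19. R. Mifflin. An algorithm for constrained optimization with semismooth functions. *Math. Oper. Res.* 2 (1977).
20. S. Padmanabhan, Z. Song, Z. Zhang. A parameter-free anytime algorithm for Goldstein stationarity. arXiv:2612.10233.
21. W. Ring, B. Wirth. Optimization methods on Riemannian manifolds and their application to shape space. *SIAM J. Optim.* 22 (2012).
22. E. Sahinoglu, Y. Sun, S. Shahrampour. Finite-time analysis of stochastic nonconvex nonsmooth optimization on the Riemannian manifolds. *NeurIPS* 2025; arXiv:2510.21468.
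23. C. Tang, S. Liang, H. Chen. A Riemannian conjugate subgradient method for nonconvex and nonsmooth optimization on manifolds. arXiv:2509.05947.
24. P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Stud.* 3 (1975).
25. J. Xu, G. Li, T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263.
26. J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML* 2020.
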